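# Computational Impossibility Theorems for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain adaptation learner receives labeled data from a source distribution and unlabeled data from a target distribution, and has to predict the target labels. The standard theory of this problem rests on three assumptions: (i) the two marginals have small discrepancy with respect to the hypothesis class, (ii) some hypothesis has small error on both domains, and (iii) covariate shift. Assumptions (i) and (ii) together suffice for learning, and Ben-David, Lu, Luu and Pál showed that neither can be dropped. We prove that for polynomial-time learners even all three do not suffice. Unless NP = RP, no efficient learner beats random guessing on the target by an inverse polynomial, *whatever form of predictor it outputs*. This holds for linear classifiers and small neural networks. It also holds, with zero joint error, for classes that are efficiently PAC learnable, such as two-term DNF formulas and sparse halfspaces. The results come from a general reduction that turns the hardness of fitting data within a class into hardness of adaptation by arbitrary predictors.

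We also consider learners that see some target labels. Unless NP ⊆ P/poly, the impossibility persists with $n^{1-\delta}$ labeled target examples in dimension $n$. For sparse halfspaces this is nearly tight. An unbounded learner needs no target labels, while an efficient one needs almost as many as suffice without any source data.

## 1 Introduction

Classifiers are often trained on one population and used on another. Domain adaptation (DA) theory asks when this can work, and its best known answer involves two parameters of a hypothesis class $H$. The discrepancy $d_{H\Delta H}$ measures how well pairs of hypotheses can tell the two marginals apart. The joint error $\lambda_H$ measures how well one hypothesis can fit both domains. If both are small, then any member of $H$ with low source error has low target error.

This guarantee applies only to members of $H$, and finding a good member of $H$ is often NP-hard. In ordinary learning there is a familiar way around the difficulty, which is to output a predictor from a larger class. Two-term DNF formulas are learned as 2-CNF formulas, and sparse halfspaces are learned as dense ones. A DA learner has this freedom too, and it also has unlabeled target data with which to re-weight its sample or choose a representation. This raises two questions.

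- Do the assumptions that make DA possible also make it possible in polynomial time, at least when $H$ is efficiently learnable?
- If they do not, can a moderate number of labeled target examples close the gap?

We answer both in the negative. The hardness assumptions are worst-case assumptions about NP, and the learner's output is unrestricted.

### 1.1 Related work

The bound in terms of discrepancy and joint error is due to (Ben-David et al., 2006; 2010a), and was extended to other losses by (Mansour et al., 2009). Our starting point is (Ben-David et al., 2010b), which shows that both parameters are needed, even under covariate shift. Its proofs use pairs of tasks that generate the same training data and have opposite target labels. Further lower bounds appear in (Ben-David and Urner, 2012), and finer measures of relatedness in (Hanneke and Kpotufe, 2019). These lower bounds are statistical.

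On the computational side, efficient PAC learners remain efficient under a bounded density ratio (see e.g. (Pagnoni et al., 2018)). Another line of work lets the learner abstain or reject a shift (Goldwasser et al., 2020; Kalai and Kanade, 2021; Klivans et al., 2024). In that context (Chandrasekaran et al., 2024) study the complexity of *testing* whether the discrepancy is small. Our learner has nothing to test, since it is promised that the discrepancy is small.

NP-hardness of learning with a *restricted* output goes back to (Pitt and Valiant, 1988). Strong results of this kind include (Feldman et al., 2012; Ghoshal and Saket, 2021; Hirahara, 2022). With unrestricted output, hardness for natural classes has required average-case or cryptographic assumptions, as in the results on noisy halfspaces of (Daniely, 2016; Tiegel, 2023). Those results carry over to DA by making the two domains equal, but that argument gives nothing for a learning problem that is easy. (Applebaum et al., 2008) give barriers to basing the hardness of unrestricted learning on NP. (Blanc et al., 2025) obtain tradeoffs between time and sample size from NP-hardness, for specially constructed classes. We know of no earlier NP-hardness result for unrestricted DA learners under the standard assumptions.

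Our proofs borrow several ideas. Encoding a bit twice, and then making the two encodings inconsistent, is the device of (Naor and Yung, 1990). Our encodings behave like witness encryption (Garg et al., 2013) against the class $H\Delta H$. The passage from choosing between two instances to deciding one is due to (Selman, 1979; Ko, 1983). Secret sharing was used for the hardness of learning by (Hirahara, 2022).

### 1.2 Our Results

We first prove a general theorem. For any class closed under restrictions and dummy coordinates, an efficient DA learner yields small circuits for a worst-case fitting problem: distinguish data that $H$ fits almost perfectly from data on which $H\Delta H$ is no better than chance. If that problem is NP-hard, an efficient DA learner gives NP = RP. So enlarging the output class, which removes such obstacles in PAC learning, does not remove them in DA.

We then show that, unless NP = RP, no efficient learner achieves target error $1/2-1/\mathrm{poly}(n)$ in any of the settings below. Covariate shift holds in all of them. Here $\eta,\epsilon>0$ are arbitrarily small constants and $\ell$ may be as large as $2^{(\log n)^{1-\epsilon}}$.

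| Class $H$ | $\lambda_H$ at most | $d_{H\Delta H}$ at most |
|---|---|---|
| Halfspaces; ReLU networks with $\ell$ units | $1/\ell$ | $2^{-\ell}$ |
| Sparse halfspaces | $0$ | $2^{-n}$ |
| Two-term DNF formulas | $0$ | $\eta$ |
| Conjunctions | $\eta$ | $\eta$ |
| Sparse parities; circuits of a given size | $0$ | $0$ |

In the last row the target marginal is the uniform distribution. That row is a short deduction from a recent theorem of (Kudria and Luo, 2026). All the results hold even if the learner has complete descriptions of the source distribution and of the target marginal.

Finally, we extend the first four rows to learners with $n^{1-\delta}$ labeled target examples. This addresses, for efficient learners, the closing question of (Ben-David et al., 2010b) about the value of source data when some target labels are available.

Section 2 gives the learning model, and Section 3 recalls the assumptions and the published results that we use. Section 4 constructs the hard tasks. Section 5 proves the impossibility theorems.

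## 2 Preliminary Definitions and Notation

The domain is $X=\Sigma^n$, where $\Sigma$ is $\{0,1\}$ or $\mathbb Z$. A *task* is a pair of distributions over $X\times\{0,1\}$, the *source* $Q$ and the *target* $P$. Their marginals are $Q_X$ and $P_X$. We write $\mathrm{Err}^P(g)=\Pr_{(x,y)\sim P}[g(x)\ne y]$, and similarly for $Q$.

A *sampler* is a circuit whose inputs are independent uniform integers from specified finite ranges. Integers are written in binary. Polynomially many such draws can be simulated with fair coins up to an exponentially small statistical error. We suppress this error, since all the advantages considered below are at least inverse polynomial.

**Definition 1** (Efficient learner)**.** An *efficient DA learner* is a randomized polynomial-time algorithm $A$. Its input consists of samplers for $Q$ and $P_X$, and the size parameter of the class if there is one. Its output is an arbitrary circuit $g$ that predicts labels. A learner *with $t$ target labels* also receives $t$ independent examples from $P$.

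A polynomial-time learner that only draws labeled source examples and unlabeled target examples is a special case.

**Definition 2** (Advantage)**.** The *advantage* of $A$ on a task is $1/2-\mathbb E\,\mathrm{Err}^P(g)$, where the expectation is over everything that determines $g$.

Random guessing has advantage zero. A learner that reaches error $0.1$ with probability $0.9$ has advantage at least $0.3$.

We identify classifiers with the sets they accept. A *halfspace* may be open or closed, with arbitrary real weights and threshold. It is *$s$-sparse* if at most $s$ weights are nonzero. A *linear decision tree* is a binary decision tree whose queries are halfspaces.

A feedforward classifier with $\ell$ ReLU or threshold units, counting the output unit, is a linear decision tree of depth $\ell$. To see this, query the signs of the units' inputs in topological order. Given the earlier answers, each such input is an affine function of $x$.

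## 3 The Standard Assumptions and Their Guarantee

**Covariate Shift.** The conditional law of the label given $x$ is the same under $Q$ and $P$. In all our tasks both domains are labeled by one deterministic function.

**Small Discrepancy and Small Joint Error.** Let $H\Delta H$ be the family of sets $\{x:h(x)\ne h'(x)\}$ with $h,h'\in H$.

**Definition 3.** The *discrepancy* and the *joint error* of a task are
$$d_{H\Delta H}=2\sup_{E\in H\Delta H}|Q_X(E)-P_X(E)|,\qquad \lambda_H=\inf_{h\in H}\big[\mathrm{Err}^Q(h)+\mathrm{Err}^P(h)\big].$$

**The Guarantee.** By (Ben-David et al., 2010a), every $h\in H$ satisfies
$$\mathrm{Err}^P(h)\le \mathrm{Err}^Q(h)+\lambda_H+\tfrac12 d_{H\Delta H}.$$
Hence empirical risk minimization (ERM) on $O(\mathrm{VCdim}(H)/\xi^2)$ source examples has expected target error at most $2\lambda_H+\frac12d_{H\Delta H}+\xi$. Every task in the table is therefore statistically easy, without any target data.

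### 3.1 Hardness Results That We Use

In Facts A, B and C, $\varphi$ is a Boolean formula of sufficiently large length $N$, and the objects described are computable from $\varphi$ in polynomial time. A set $T$ of variables *satisfies* a monotone formula if setting exactly those variables to true does.

**Fact A** (Arora et al., 1997)**.** Fix $\Gamma>1$. One can compute a set system and an integer $k$ with the following property. If $\varphi$ is satisfiable, then at most $k$ of the sets partition the ground set. Otherwise every cover of the ground set uses at least $\Gamma k$ sets.

We may assume that $k$ depends only on $N$. Indeed, start with gap $2\Gamma$, let $k^*(N)$ be a polynomial upper bound on $k$, and take $\lfloor k^*/k\rfloor$ disjoint copies of the system. The result has gap $\Gamma$ at threshold $k^*$.

**Fact B** (Ghoshal and Saket, 2021, Theorem 1.1 and Section 3)**.** Fix $\nu,\zeta>0$ and an integer $q$. One can compute an explicitly listed distribution over labeled Boolean vectors, with a uniformly distributed label, with the following property. If $\varphi$ is satisfiable, then some two-term DNF has error $0$ and some conjunction has error at most $\zeta$. Otherwise every Boolean function of $q$ halfspaces has error at least $1/2-\nu$.

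**Fact C** (Dinur and Safra, 2004)**.** Fix $\epsilon'\in(0,1)$ and let $\Gamma=2^{(\log N)^{1-\epsilon'}}$. One can compute a monotone formula $F$ and an integer $k$ with the following property. If $\varphi$ is satisfiable, then some set of at most $k$ variables satisfies $F$. Otherwise no set of fewer than $\Gamma k$ variables does.

**Fact D** (Kudria and Luo, 2026)**.** Fix $0<\rho\le1/2$. The following problem is NP-hard under randomized reductions. The input is a binary linear code $C$, a word $v$, and an integer $k$ promised to be less than $\rho$ times the minimum distance of $C$. The question is whether $v$ is within Hamming distance $k$ of $C$.

## 4 Constructing Hard Adaptation Tasks

Our examples encode their label twice. In the source the two encodings agree, and in the target they disagree. The class $H$ can read one encoding and is blind to the other. It therefore fits both domains and cannot see the shift. A more powerful predictor may be able to read both encodings, but it must still find out which one $H$ reads.

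**Definition 4** (Gadget)**.** A *gadget* of dimension $M$ is a pair $D=(D_0,D_1)$ of distributions over $\Sigma^M$, given by samplers. It is *separated* if their supports are disjoint. The *error* of a classifier $h$ on $D$ is $\Pr[h(x)\neq y]$ for a uniform bit $y$ and $x\sim D_y$. For a set $E$ we write
$$\mathrm{gap}_D(E)=|D_0(E)-D_1(E)|.$$

**Definition 5** (Paired task)**.** Fix a padding symbol $o\in\Sigma$. For $j=1,\dots,K$, let $D^{j,0}$ and $D^{j,1}$ be gadgets of dimension $M$, and let $b_j$ be a bit such that $D^{j,b_j}$ is separated.

The domain has $n=K(2M+1)$ coordinates, arranged in $K$ blocks. A block consists of a flag and two *halves* of $M$ coordinates. To draw an example, choose a block $j$ and a bit $z$ uniformly. Give block $j$ flag $1$. Give the other blocks flag $0$ and fill their halves with $o$. Then draw the halves of block $j$ independently and assign a label, as follows.

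| | half $0$ | half $1$ | label |
|---|---|---|---|
| Source $Q$ | $D^{j,0}_z$ | $D^{j,1}_z$ | $z$ |
| Target $P$ | $D^{j,0}_z$ | $D^{j,1}_{1-z}$ | $z\oplus b_j$ |

Half $b_j$ of block $j$ is called *active*, and the other half is called the *decoy*.

The samplers for $Q$ and $P_X$ do not depend on the bits $b_j$. The case $K=1$ will suffice except when the learner has target labels.

A *section* of a set $E\subseteq X$ on a given half is the subset of $\Sigma^M$ obtained by fixing all coordinates outside that half.

**Lemma 1.** *A paired task satisfies covariate shift. A classifier that ignores the decoys has the same error under $Q$ and $P$. For every $E\subseteq X$,*
$$|Q_X(E)-P_X(E)|\le\frac1K\sum_{j=1}^K\ \sup_{E'}\ \mathrm{gap}_{D^{j,1-b_j}}(E'),$$
*where $E'$ ranges over the sections of $E$ on the decoy of block $j$.*

*Proof.* In both domains the block $j$ and the label $y$ are uniform and independent. Given $(j,y)$, the active half has law $D^{j,b_j}_y$ in both domains. The decoy is independent of it, with law $D^{j,1-b_j}_y$ in the source and $D^{j,1-b_j}_{1-y}$ in the target.

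The flags determine $j$, and the active half then determines $y$, because its gadget is separated. This gives a common labeling function. The second claim follows because everything outside the decoys has the same joint law with the label in both domains. For the third, condition on $j$, $y$ and the active half, and then average. □

A *gadget family* for a promise problem $(\mathcal Y,\mathcal N)$ is a polynomial-time map from strings $a$ to gadgets $D^a$, such that $D^a$ is separated for $a\in\mathcal Y$. By appending constant coordinates, we assume that the dimension $M$ depends only on $N=|a|$ and that $M\ge\max(N,3)$.

A pair $(a_0,a_1)$ of strings of length $N$ is *mixed* if one lies in $\mathcal Y$ and the other in $\mathcal N$. Its *answer* is the index of the one in $\mathcal Y$. Any $K$ mixed pairs define a paired task, with their answers as the bits $b_j$.

We now give three gadget families for satisfiability, and compute the parameters of the resulting tasks. Throughout, $K$ is polynomial in $N$. Active halves come from satisfiable formulas and decoys from unsatisfiable ones.

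**Example 6** (Sparse Halfspaces)**.** Let $S_1,S_2,\dots$ be the sets given by Fact A. Fix an element $e_0$ of the ground set and a positive integer $R$. To sample $D_y$, draw $r_e$ uniformly from $\{1,\dots,R\}$ for each element $e\ne e_0$, and put
$$r_{e_0}=y-\sum_{e\ne e_0}r_e,\qquad x_i=\sum_{e\in S_i}r_e .$$

If the sets indexed by $J$ partition the ground set, then $\sum_{i\in J}x_i=y$. In particular the gadget is then separated.

Suppose instead that the sets indexed by $I$ miss an element $e$. If $e=e_0$, then $x_I$ does not depend on $y$. Otherwise, increasing both $y$ and $r_e$ by one leaves $x_I$ unchanged, and the laws of $r_e$ and $r_e+1$ are at total variation distance $1/R$. In both cases, every event determined by $x_I$ has gap at most $1/R$.

Use padding $o=0$, and let $H$ be the class of $Kk$-sparse halfspaces. Then:

1. $\lambda_H=0$. Sum the coordinates of a partition in each active half, and test whether the total is positive.
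2. $d_{H\Delta H}\le4/\Gamma+2/R$. A set in $H\Delta H$ depends on at most $2Kk$ coordinates, so at most $2K/\Gamma$ decoys contain $\Gamma k$ or more of them. On the other decoys its sections have gap at most $1/R$. Now apply Lemma 1.
3. If $K=1$ and $\Gamma=3$, there is no exceptional decoy, and $d_{H\Delta H}\le 2/R$.

**Example 7** (Two-term DNF Formulas and Conjunctions)**.** Let $D_y$ be the distribution of Fact B conditioned on label $y$, with each vector $x$ replaced by $(x,\mathbf 1-x)$. After this replacement every term can be written without negations. A halfspace in the new coordinates is still a halfspace in $x$. For satisfiable $\varphi$ the gadget is separated, since a DNF classifies it perfectly.

Use padding $o=1$. Then:

1. Let $T_{j,1}\vee T_{j,2}$ be a perfect DNF on the active half of block $j$. Terms without negations are true on padded blocks, so $(\bigwedge_jT_{j,1})\vee(\bigwedge_jT_{j,2})$ has error $0$ on both domains.
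2. In the same way, the conjunction of the $K$ good conjunctions has error at most $\zeta$ on each domain.
3. If each member of $H$ is a function of at most $q/2$ halfspaces, then $d_{H\Delta H}\le4\nu$. Indeed, a section of a set in $H\Delta H$ is a function of $q$ halfspaces, and so is its complement. On a decoy both have error at least $1/2-\nu$, so the gap is at most $2\nu$.

General halfspaces need a different construction, because they can read all the coordinates. We add rare, large noise, which usually misses a sparse linear form but conceals the small weights of a dense one.

**Example 8** (Linear Classifiers and Networks)**.** Fix $\epsilon\in(0,1)$. Let $\ell=\ell(n)\le2^{(\log n)^{1-\epsilon}}$ be a positive integer computable in polynomial time. Take $F$ and $k$ from Fact C with $\epsilon'=\epsilon/2$. Since $n$ is polynomial in $N$, for large $N$ we have
$$32\ell^3<\Gamma. \tag{1}$$
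Write $F$ as a tree of binary AND and OR gates whose leaves are labeled by variables. The gadget has one coordinate per leaf, and there are at most $M$ leaves. Set
$$R=M2^{8\ell},\qquad B=MR,\qquad p=\frac1{2\ell k}.$$

We sample $D_y$ in two steps. The first is the secret sharing scheme of (Benaloh and Leichter, 1988), run over the integers.

- *Sharing.* Give the root the value $y$. An OR gate passes its value to both children. An AND gate with value $v$ draws a fresh *mask* $r$ uniformly from $\{1,\dots,R\}$, and passes $r$ to its left child and $v-r$ to its right child. Let $\sigma_i$ be the value at leaf $i$. Note that $|\sigma_i|\le B$.
- *Noise.* Mark each variable independently with probability $p$. For each leaf $i$ whose variable is marked, draw $u_i$ independently and uniformly from $\{1,\dots,R\}$. For the other leaves put $u_i=0$. Output $x=\sigma+3Bu$.

Suppose $T$ satisfies $F$. Descend from the root, following both children of an AND gate and one satisfied child of an OR gate. This reaches a set $J$ of leaves, all labeled by variables in $T$, with $\sum_{i\in J}\sigma_i=y$. The set of all variables satisfies $F$, and $x$ determines $\sigma$ by reduction modulo $3B$. So the gadget is always separated.

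If $|T|\le k$, then with probability at least $1-kp$ no variable of $T$ is marked. In that case $\sum_{i\in J}x_i=y$.

Use padding $o=0$. Let $H$ contain all halfspaces and consist of linear decision trees of depth at most $\ell$. Then:

1. $\lambda_H\le1/\ell$. Sum the coordinates in the sets $J$ of all the active halves, and test whether the total is positive. This halfspace has error at most $1/(2\ell)$ on each domain.
2. $d_{H\Delta H}\le 2^{-\ell}$. A section of a set in $H\Delta H$ is a disjoint union of at most $4^\ell$ polyhedra, each an intersection of at most $2\ell$ halfspaces. By Lemma 1 and Lemma 2 below,
$$d_{H\Delta H}\le2\cdot4^\ell\cdot9\ell\,2^{-8\ell}\le2^{-\ell}.$$

**Lemma 2.** *Suppose $\varphi$ is unsatisfiable, and let $D$ be its gadget in Example 8. Every intersection $E$ of at most $2\ell$ halfspaces has $\mathrm{gap}_D(E)\le9\ell\,2^{-8\ell}$.*

*Proof.* We split each halfspace into a head and a tail, as is customary in their analysis (see e.g. (Feldman et al., 2012)).

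*Step 1: the shares in the tail rarely matter.* Consider one halfspace $h$, with weights $w$ and threshold $\theta$. The *weight of a variable* is the largest $|w_i|$ among its leaves. The *head* of $h$ consists of the $m=16\ell^2k$ variables of largest weight, with ties broken arbitrarily. There are enough variables, by (1) and Fact C. Let $W$ be the smallest weight in the head. Let $\sigma^h$ be $\sigma$ with the entries at leaves of all other variables replaced by zero. We claim that, for either value of $y$,
$$\Pr\big[h(\sigma+3Bu)\ne h(\sigma^h+3Bu)\big]\le e^{-pm}+M/R\le2\cdot2^{-8\ell}. \tag{2}$$

We have $|w\cdot(\sigma-\sigma^h)|\le MBW$. So there is nothing to prove if $W=0$. If $W>0$, a disagreement requires
$$|w\cdot x-\theta|\le MBW. \tag{3}$$
The probability that no head variable is marked is at most $e^{-pm}=e^{-8\ell}$. Condition on any marking that includes a head variable, and choose a leaf $i$ of that variable with $|w_i|\ge W$. Condition also on $\sigma$ and on all entries of $u$ other than $u_i$. Then $w\cdot x$ is uniform on $R$ values spaced at least $3BW$ apart. At most $2M/3+1\le M$ of them satisfy (3). This proves (2).

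*Step 2: the shares in the heads reveal almost nothing.* Let $T$ be the union of the heads of the halfspaces defining $E$. By (1),
$$|T|\le2\ell m=32\ell^3k<\Gamma k,$$
so $T$ does not satisfy $F$.

Increase the value at the root by one, and push the increase down through nodes that $T$ does not satisfy. At an OR gate both children are unsatisfied, and both receive the increase. At an AND gate choose an unsatisfied child. If it is the left child, increase the gate's mask by one. If it is the right child, leave the mask alone. In both cases only the chosen child changes value. The increases end at leaves whose variables lie outside $T$.

Thus there is a fixed vector $\Delta$ with entries in $\{0,1\}$ such that label $0$ with masks $r$, and label $1$ with masks $r+\Delta$, produce the same shares at all leaves of $T$. There are at most $M$ masks, so the laws of $r$ and $r+\Delta$ are at total variation distance at most $M/R=2^{-8\ell}$. The same bound therefore holds for the laws of the shares of $T$ under $y=0$ and $y=1$.

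*Step 3: conclusion.* In the definition of $E$, replace each $h(x)$ by $h(\sigma^h+3Bu)$. By (2), this changes the probability of the event by at most $4\ell\,2^{-8\ell}$ for each $y$. The new event depends only on the shares of $T$ and on $u$, and $u$ is independent of the label and the masks. By Step 2,
$$\mathrm{gap}_D(E)\le(8\ell+1)2^{-8\ell}\le 9\ell\,2^{-8\ell}.\qquad\square$$

Example 8 with $K=1$ is close in form to the constructions of (Ben-David et al., 2010b). Decoding half $0$ and decoding half $1$ give two classifiers, both computable in polynomial time. Both are perfect on the source, and they are opposite on the target. Here, however, the assumptions do single out the correct one. We show next that finding it is NP-hard.

## 5 Impossibility Results

We begin by converting a learner into an algorithm for mixed pairs. The minimax step in part (b) is the standard one from hardness amplification (Impagliazzo, 1995).

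**Lemma 3.** *Fix a gadget family, and let $\gamma\ge1/\mathrm{poly}(N)$.*

*(a) Suppose an efficient learner has advantage at least $\gamma$ on every task defined by one mixed pair. Then a randomized polynomial-time algorithm finds the answer of every mixed pair with probability at least $1-2^{-N}$.*

*(b) Let $K\le \mathrm{poly}(N)$. Suppose an efficient learner with $t$ target labels has advantage at least $t/K+\gamma$ on every task defined by $K$ mixed pairs. Then circuits of polynomial size find the answer of every mixed pair.*

*Proof.* (a) Build the samplers for $Q$ and $P_X$, which does not require the answer $b$. Run the learner to obtain $g$. Draw a fresh target point $x$, keeping the bit $z$ used to generate it, and output $g(x)\oplus z$. The label of $x$ is $z\oplus b$. So the output equals $b$ exactly when $g$ is correct on $x$, which has probability at least $1/2+\gamma$. Take the majority of $O(N/\gamma^2)$ independent repetitions.

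(b) Let $\mu$ be any distribution over the mixed pairs of length $N$. Given a pair drawn from $\mu$, proceed as follows.

Place the pair in a uniformly random block $j$. Fill the other blocks with independent draws from $\mu$, whose answers we treat as known. Generate $t$ target points. Label those outside block $j$ correctly, and give those in block $j$ the label $0$. Run the learner to obtain $g$. Finally, draw a fresh target point $x$ from block $j$, with its bit $z$, and output $g(x)\oplus z$.

Consider first the ideal version of this experiment, in which all $t$ labels are correct. The $K$ pairs are i.i.d., and $j$ is independent of the task and of the learner's input. Hence $x$ is a fresh draw from $P_X$, and the output is correct with probability at least $1/2+t/K+\gamma$. The actual experiment differs only if one of the $t$ points falls in block $j$, which has probability at most $t/K$. So it succeeds with probability at least $1/2+\gamma$.

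Fix the best choice of the coins, the other pairs and their answers. This gives a deterministic circuit with success probability at least $1/2+\gamma$ under $\mu$. Its size is bounded by a polynomial that does not depend on $\mu$.

There are finitely many mixed pairs and finitely many circuits of that size. By the minimax theorem, some distribution over these circuits is correct on *each* mixed pair with probability at least $1/2+\gamma$. By Hoeffding's inequality and a union bound over at most $2^{2N}$ pairs, some majority of $O(N/\gamma^2)$ of the circuits is correct on all of them. □

The next lemma is the argument of (Selman, 1979; Ko, 1983), in the form we need.

**Lemma 4.** *(a) If the conclusion of Lemma 3(a) holds for satisfiability, then* NP = RP.

*(b) If the conclusion of Lemma 3(b) holds for $(\mathcal Y,\mathcal N)$, then circuits of polynomial size distinguish $\mathcal Y$ from $\mathcal N$.*

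*Proof.* (a) Given a formula, substitute $0$ and $1$ for its first variable, and pad both results to length $N$. Keep the one selected by the algorithm, and continue with the next variable. Accept if the final assignment satisfies the formula.

Suppose the current formula is satisfiable. Then either both restrictions are satisfiable, and any selection will do, or they form a mixed pair. So a satisfiable input is accepted with probability at least $1-N2^{-N}$. An unsatisfiable input is never accepted.

(b) Say that $a$ *beats* $a'$ if the circuit answers $0$ on $(a,a')$ and $1$ on $(a',a)$. This relation is asymmetric. Among strings of length $N$, every member of $\mathcal Y$ beats every member of $\mathcal N$.

By asymmetry, every nonempty finite set has a member that is beaten by fewer than half of the set. Start with all strings of length $N$ in $\mathcal N$. Record such a member, keep only the strings that beat it, and repeat. The set is empty after at most $N+1$ rounds. Every string in $\mathcal Y$ beats all the recorded strings, and no string in $\mathcal N$ does. A circuit of polynomial size can test this. □

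We can now state the general theorem. For a sequence $H=(H_n)$ of classes over $\Sigma^n$ and constants $\alpha,\beta\geq0$, let $\mathrm{Fit}_H(\alpha,\beta)$ be the following promise problem. The input is a gadget $D$ of some dimension $M$.

- *Yes:* $D$ is separated, and some $h\in H_M$ has error at most $\alpha$ on it.
- *No:* $\mathrm{gap}_D(E)\le\beta$ for every $E\in H_M\Delta H_M$.

**Theorem 1** (Adaptation is as hard as fitting)**.** *Let $H$ be closed under adding dummy coordinates and under fixing coordinates to constants. Suppose an efficient DA learner has advantage $1/\mathrm{poly}(n)$ on every task satisfying covariate shift, $\lambda_H\le2\alpha$ and $d_{H\Delta H}\le2\beta$. Then:*

1. *$\mathrm{Fit}_H(\alpha,\beta)$ has circuits of polynomial size.*
2. *If $\mathrm{Fit}_H(\alpha,\beta)$ is NP-hard under many-one reductions, then* NP = RP.

*Proof.* The instances of $\mathrm{Fit}_H(\alpha,\beta)$ form a gadget family for that problem. Consider the task defined by one mixed pair. The good hypothesis on the active half extends to a member of $H_n$ that ignores all other coordinates. By Lemma 1, covariate shift holds and $\lambda_H\le2\alpha$.

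Fixing coordinates keeps a set in $H\Delta H$. So the sections of such a set on the decoy have gap at most $\beta$, and Lemma 1 gives $d_{H\Delta H}\le2\beta$.

The learner therefore succeeds on all these tasks. The first claim follows from Lemma 3(b), with $K=1$ and $t=0$, and Lemma 4(b). For the second, the reduction is a gadget family for satisfiability, and we apply Lemmas 3(a) and 4(a). □

No analogue of this theorem holds for PAC learning unless NP = RP. Two-term DNF formulas are efficiently learnable, although their fitting problem is NP-hard by Fact B. The difference is that our reduction can generate test points whose labels it does not know. In ordinary learning, a reduction that can sample labeled training data can also sample labeled test data. That is the setting of the barriers in (Applebaum et al., 2008).

**Theorem 2** (Hardness for linear classifiers and networks)**.** *Assume* NP ≠ RP. *Fix $c>0$ and $\epsilon\in(0,1)$, and let $\ell(n)\le2^{(\log n)^{1-\epsilon}}$ be a positive integer computable in polynomial time. Let $H$ contain all halfspaces over $\mathbb Z^n$ and consist of linear decision trees of depth at most $\ell(n)$. Then for **every** efficient DA learner there are, for infinitely many $n$, tasks such that*

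1. *the covariate shift assumption holds;*
2. *$\lambda_H\le1/\ell(n)$;*
3. *$d_{H\Delta H}\le2^{-\ell(n)}$;*
4. *the learner's expected target error exceeds $1/2-n^{-c}$.*

*Proof.* The tasks of Example 8 with $K=1$ have the first three properties, and $N\le n\le\mathrm{poly}(N)$. If the learner had advantage at least $n^{-c}$ on all of them for all large $N$, then Lemmas 3(a) and 4(a) would give NP = RP. □

In particular, no efficient learner for halfspaces can guarantee an error of $\mathrm{polylog}(n)\cdot(\lambda_H+d_{H\Delta H})^{a}+0.49$, for any fixed $a>0$. The theorem needs $\lambda_H>0$ for halfspaces, since linear programming implements ERM on separable data. For other classes the joint error can vanish.

**Theorem 3** (Hardness for PAC learnable classes)**.** *Assume* NP ≠ RP, *and fix $c,\eta>0$. In each case below, every efficient DA learner has expected target error above $1/2-n^{-c}$, for infinitely many $n$, on some task that satisfies covariate shift and the stated bounds.*

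*(a) $H$ is the class of $s$-sparse halfspaces, with $s$ part of the input; $\lambda_H=0$ and $d_{H\Delta H}\le2^{-n}$.*

*(b) $H$ is the class of two-term DNF formulas; $\lambda_H=0$ and $d_{H\Delta H}\le\eta$.*

*(c) $H$ is the class of conjunctions; $\lambda_H\le\eta$ and $d_{H\Delta H}\le\eta$.*

*In (b) and (c), $H$ may be replaced by any larger class whose members are functions of a fixed number of halfspaces.*

*Proof.* Take $K=1$. For (a), use Example 6 with $\Gamma=3$ and $R=2^{n+1}$. For (b) and (c), use Example 7 with $\nu=\eta/4$, $\zeta=\eta/2$ and a large enough constant $q$. Then apply Lemmas 3(a) and 4(a). □

The assumption NP ≠ RP cannot be weakened for halfspaces or for the three classes named in Theorem 3. If NP = RP, then ERM for each of them runs in randomized polynomial time, and the guarantee of Section 3 applies.

With $K=1$, a single target label reveals which half is active. With many blocks, target labels help only on the blocks where they fall.

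**Theorem 4** (Hardness with labeled target examples)**.** *Assume* NP ⊄ P/poly, *and fix $\delta\in(0,1)$. Theorems 2 and 3 hold, with $c=\delta/2$, for efficient learners with $\lfloor n^{1-\delta}\rfloor$ target labels. The only change in the parameters of the tasks is that the discrepancy bound in Theorem 3(a) becomes $\eta$.*

*Proof.* Use the same gadget families with $K=(6M)^{\lceil2/\delta\rceil}$, which is polynomial in $N$. In Example 6 take $\Gamma=R=\max(2,\lceil6/\eta\rceil)$. The bounds on $\lambda_H$ and $d_{H\Delta H}$ were established in Section 4.

We have $K\le n\le3KM$, and so $n^{\delta/2}\ge6M$. For $t\le n^{1-\delta}$ it follows that
$$t/K\le3Mn^{-\delta}\le\tfrac12n^{-\delta/2}.$$
A learner with advantage $n^{-\delta/2}$ for all large $N$ would therefore satisfy the hypothesis of Lemma 3(b), with $\gamma=\frac12n^{-\delta/2}$. By Lemma 4(b), satisfiability would have circuits of polynomial size. □

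For sparse halfspaces with $\lambda_H=0$, this determines the exponent of the number of target labels. An unbounded learner reaches small error with none. An efficient learner cannot reach error $0.49$ with $n^{1-\delta}$ of them. With $O(n)$ of them, linear programming reaches error $0.01$ without looking at the source.

Our last theorem shows that hardness can persist when both parameters are exactly zero and the target marginal is fixed. It uses the known correspondence between sparse parities and decoding (see (Feldman, 2007; Koch et al., 2024)). The additional observation is that a promise on the minimum distance of a code gives zero discrepancy.

**Theorem 5** (Hardness with zero discrepancy and a uniform target)**.** *Assume* NP ≠ RP, *and fix $c>0$ and $a\ge1$. For each $n$ and $k$, let $H=H_{n,k}$ be a class over $\{0,1\}^n$ that contains all parities of at most $k$ coordinates, and whose members each depend on at most $ak$ coordinates. Then for every efficient DA learner there are, for infinitely many $n$, a value of $k$ and a task such that*

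1. *$P_X$ is uniform on $\{0,1\}^n$;*
2. *covariate shift holds, and $\lambda_H=d_{H\Delta H}=0$;*
3. *the learner's expected target error exceeds $1/2-n^{-c}$.*

*Proof.* Take an instance $(C,v,k)$ of Fact D with $\rho=1/(2a)$. Let $Q$ draw $x$ uniformly from the dual code $C^\perp$ and label it by $\langle v,x\rangle$ modulo $2$. Let $P_X$ be uniform.

Suppose $v-e\in C$ for some $e$ of weight at most $k$. Then $\langle v,x\rangle=\langle e,x\rangle$ on $C^\perp$. Label the target by $\langle e,x\rangle$. Covariate shift holds and $\lambda_H=0$.

Let $I$ be a set of at most $2ak$ coordinates. No nonzero word of $C$ is supported in $I$, so the projection of $C^\perp$ to $I$ is onto. Hence $x_I$ is uniform under $Q_X$. Each set in $H\Delta H$ depends only on such an $I$, and so $d_{H\Delta H}=0$.

Suppose the learner has advantage $\gamma=n^{-c}$ on all such tasks for large $n$. Then with probability at least $\gamma$ its output $g$ has target error at most $1/2-\gamma/2$. The algorithm of (Goldreich and Levin, 1989), given $g$, runs in time $\mathrm{poly}(n,1/\gamma)$ and with probability at least $1/2$ lists every parity that agrees with $g$ on a $1/2+\gamma/2$ fraction of the cube. So $e$ is listed with probability at least $\gamma/2$.

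Repeat $O(1/\gamma)$ times, and accept if some listed vector $e'$ has weight at most $k$ and satisfies $v-e'\in C$. This procedure never accepts a negative instance, and accepts a positive one with probability at least $2/3$. By Fact D, NP ⊆ BPP, which implies NP = RP. □

The theorem covers sparse parities, which are PAC learnable by Gaussian elimination. With suitable constants it also covers circuits with $O(k)$ gates of fan-in two, and ReLU networks with $O(k)$ nonzero weights. In these tasks every hypothesis has the same error on both domains, and every pair of hypotheses has the same disagreement. So refining the discrepancy by a more careful comparison of these quantities, as transfer exponents do (Hanneke and Kpotufe, 2019), does not remove the hardness.

## 6 Conclusion

We have examined the three standard assumptions of domain adaptation from the standpoint of an efficient learner:

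1. The marginals are close in $d_{H\Delta H}$.
2. Some member of $H$ has low error on both domains.
3. The labeling rule is the same in both domains.

Without a limit on computation, assumptions 1 and 2 suffice. In polynomial time, unless NP = RP, all three together do not guarantee even weak prediction. This is so for linear classifiers, and for classes that are easy to learn on either domain alone. Unrestricted predictors and full knowledge of the target marginal do not change the conclusion. Unless NP ⊆ P/poly, a nearly linear number of target labels does not change it either.

These are worst-case results, and they leave room for efficient algorithms under further conditions. A bounded density ratio is one such condition for PAC learnable classes, but it excludes the shifts of support that the discrepancy was designed to allow. It would be valuable to find a natural condition that permits such shifts and preserves efficient learnability. A second question is whether Theorem 4 can be based on NP ≠ RP alone.

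## References

B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54, 1997.

J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *CRYPTO*, 1988.

S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira. Analysis of representations for domain adaptation. In *NIPS*, 2006.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman Vaughan. A theory of learning from different domains. *Machine Learning*, 79, 2010a.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. In *AISTATS*, 2010b.

S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*, 2012.

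G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. In *FOCS*, 2025.

G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, and A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. In *NeurIPS*, 2024.

A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89, 2004.

V. Feldman. Attribute-efficient and non-adaptive learning of parities and DNF expressions. *Journal of Machine Learning Research*, 8, 2007.

V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 41, 2012.

S. Garg, C. Gentry, A. Sahai, and B. Waters. Witness encryption and its applications. In *STOC*, 2013.

S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. In *STOC*, 2021. arXiv:1911.06358.

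O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. In *NeurIPS*, 2020.

S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. In *NeurIPS*, 2019.

S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *FOCS*, 1995.

A. T. Kalai and V. Kanade. Efficient learning with arbitrary covariate shift. In *ALT*, 2021.

A. Klivans, K. Stavropoulos, and A. Vasilyan. Testable learning with distribution shift. In *COLT*, 2024.

K.-I. Ko. On self-reducibility and weak P-selectivity. *Journal of Computer and System Sciences*, 26, 1983.

C. Koch, C. Strassle, and L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. In *FOCS*, 2024.

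S. Kudria and J. Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497, 2026.

Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In *COLT*, 2009.

M. Naor and M. Yung. Public-key cryptosystems provably secure against chosen ciphertext attacks. In *STOC*, 1990.

A. Pagnoni, S. Gramatovici, and S. Liu. PAC learning guarantees under covariate shift. arXiv:1812.06393, 2018.

L. Pitt and L. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35, 1988.

A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13, 1979.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.
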